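# Iterative Local Voting with Dual Norms: Sharp Distortion and a Correction for Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

In Iterative Local Voting (ILV), randomly sampled voters take turns moving a proposal in $\mathbb R^M$ to the point they like best in a shrinking ball. Garg, Kamble, Goel, Marn and Munagala proved that, with $\mathcal L^p$ distance costs and $\mathcal L^q$ balls, ILV reaches the social optimum when $(p,q)$ is $(2,2)$, $(1,\infty)$ or $(\infty,1)$. They asked whether this guarantee extends to all dual pairs.

We first show that it extends to no other dual pair, in any dimension $M\ge2$, and we determine the loss. With dual balls, the long-run average social cost, weighted by the radii, is at most $M^\gamma$ times the optimum, where
$$\gamma=\frac{|(p-1)(p-2)|}{p\,(p^2-2p+2)}.$$
For fixed $p\notin\{1,2,\infty\}$, the worst-case ratio is $(c+o(1))M^\gamma$ as $M\to\infty$, with an explicit constant $c$.

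We then let the voters share an arbitrary cost norm. For ideal points with a bounded density, and balls that cause no first-order ties, we give a necessary and sufficient condition for ILV to be optimal on all instances. Finally, if the cost norm is known and the ball is smooth, a corrected update based on the same responses converges to an optimum for every norm.

## 1 Introduction

Budgets and similar collective decisions involve many continuous quantities at once. Voters can rarely describe their preferences over such a space, but they can suggest a small amendment to a proposal. Garg et al. [1] built Iterative Local Voting on this kind of feedback. We study how good its outcome is when each voter's cost is her distance from an ideal point.

Fix $M\ge2$, a *cost norm* $N$ on $\mathbb R^M$, and a *neighborhood norm* $Q$ with unit ball $K$. Their dual norms are $N^*$ and $Q^*$. Voter $v$ has ideal point $x_v$ and cost $f_v(x)=N(x-x_v)$. We write $[\cdot]_{\mathcal X}$ for Euclidean projection onto the feasible set $\mathcal X$.

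> **Algorithm 1: ILV.** Choose $x_0\in\mathcal X$ and radii $r_t>0$. For $t=1,2,\dots$:
> - Draw a voter $v_t$ independently of the past. She reports a point $y_t=x_{t-1}-r_td_t$ with $d_t\in K$.
> - Set $x_t=[y_t]_{\mathcal X}$.

We use the two response models of [1].

- **Model A.** The report minimizes $f_{v_t}$ over $x_{t-1}+r_tK$. Ties may be broken in any measurable way that does not depend on future voters.
- **Model B.** The voter follows her gradient, so $d_t=g/Q(g)$ with $g=\nabla f_{v_t}(x_{t-1})$. We use this model only when ideal points have a density, so that $g$ exists almost surely.

Take $N=\|\cdot\|_p$ and $Q=\|\cdot\|_q$. The main theorem of [1] gives convergence to the social optimum for the three pairs listed in the abstract. Under Model B, their Theorem 2 covers every pair with $1/p+1/q=1$. They leave the corresponding statement open for Model A, in which voters answer the question they are actually asked.

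### 1.1 Contributions

- **A sharp guarantee for all dual pairs.** Under Model A, the long-run average cost is within a factor $M^\gamma$ of optimal. The exponent vanishes exactly at $p=1,2,\infty$, where we recover the theorem of [1]. For every other $p$ we find the worst-case ratio asymptotically, including its leading constant (Theorems 1 and 2).
- **A characterization of optimality.** With bounded densities and no first-order ties, ILV is always optimal exactly when a small response is a fixed multiple of the voter's gradient (Theorem 3). The general converse allows infeasible ideal points, but these are not needed when both norms are symmetric. We deduce a classification of all pairs $(p,q)$ in both models. For $p\notin\{1,2,\infty\}$, no neighborhood norm makes ILV always optimal under Model A.
- **A correction for every norm.** If $N$ is known and $Q$ is differentiable away from the origin, changing only the update gives convergence to an optimum under Model A (Theorem 4). No density or uniqueness assumption is needed.

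Section 2 reviews earlier work, Section 3 states the results, and Section 4 concludes. The appendix contains all proofs.

## 2 Related Work

**Iterative local voting.** The closest work is [1], from which we take the algorithm, the response models and the comparison with stochastic subgradient methods. Its Euclidean version goes back to Hylland and Zeckhauser [2]. We know of no earlier resolution of the dual-norm question.

**Stochastic approximation.** Lemmas 1 and 2 adapt standard arguments [3, 4, 5], and we prove them for completeness. Cardot, Cénac and Zitt [6] analyze the stochastic gradient method for the Euclidean median. Schaipp et al. [7] express a stochastic proximal step for an $\mathcal L^p$ median as a projection onto a dual ball. For the three pairs of [1], that projection is the Model A response. The removal of the density assumption in those three cases is therefore also a statement about proximal methods.

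**Optimization over balls.** A Model A response is a ball-proximal step, studied for a single objective in [8, 9]. Non-Euclidean normalized steps are known to fail on some convex problems, and error feedback can repair them [10, 11]. Error feedback uses gradient magnitudes, which voters do not report. Our correction combines the usual optimality condition for a ball-constrained minimum with the fact, exploited in [1] for Model B, that the gradient of a norm has dual norm one.

**Distortion.** Distortion as a measure of welfare loss is due to Procaccia and Rosenschein [12]. Gravin and Jia [13] show that the coordinate-wise median loses a factor of at most 3 for every $\mathcal L^p$ cost. They also show that the Euclidean median can lose $\Theta(M^{1/4})$ for $\mathcal L^1$ cost [14]. Their example, like ours, plays one large coordinate against many small ones. These results concern fixed aggregation rules, while our lower bound must control a random trajectory from every starting point.

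## 3 Convergence Analysis

We distinguish three assumptions.

- $\mathbf C_1$. The set $\mathcal X$ is nonempty, compact and convex. Ideal points are i.i.d. with bounded support.
- $\mathbf C_2$. Ideal points lie in $\mathcal X$.
- $\mathbf C_3$. Ideal points have a bounded density.

Every *instance* satisfies $\mathbf C_1$. It is *diffuse* if it also satisfies $\mathbf C_3$, and *standard* if it satisfies all three. Standard instances are those of [1]. The algorithm runs indefinitely, with deterministic radii satisfying $\sum r_t=\infty$ and $\sum r_t^2<\infty$, such as $r_t=r_0/t$.

The social cost is $F(x)=\mathrm E f_v(x)$. Let $F^*$ be its minimum over $\mathcal X$, let $\mathcal X^*$ be the set of minimizers, and let $R$ be the Euclidean diameter of $\mathcal X$. The average cost is
$$\bar F_T=\frac{\sum_{t\le T}r_tF(x_{t-1})}{\sum_{t\le T}r_t}.$$
By convexity, $\bar F_T$ bounds the cost of the correspondingly weighted average proposal. If $x_t$ converges, then $\bar F_T$ tends to the cost of the limit.

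We call ILV *optimal* on an instance if $\operatorname{dist}(x_t,\mathcal X^*)\to0$ almost surely for every starting point, radius sequence and permitted tie-breaking.

| Cost norm $\mathcal L^p$ | Model A | Model B | Distortion of the dual ball, Model A |
|---|---|---|---|
| $p\in\{1,\infty\}$ | iff $q\ne p$ | every $q$ | $1$ |
| $p=2$ | iff $q=2$ | iff $q=2$ | $1$ |
| any other $p$ | no $q$ | iff $1/p+1/q=1$ | $(c+o(1))M^\gamma$ |

*Table 1: When ILV with $\mathcal L^q$ balls is optimal on all standard instances.*

### 3.1 $\mathcal L^p$ Spatial Utilities

In this subsection $N=\|\cdot\|_p$, $Q=\|\cdot\|_q$, and voters follow Model A.

**Definition 1.** The *distortion* $D(p,q,M)$ is the infimum of all $\rho$ such that $\limsup_T\bar F_T\le\rho F^*$ almost surely, for every standard instance, starting point, radius sequence and tie-breaking.

For $1<p,q<\infty$, put
$$\lambda=\frac{q-1}{p+q-2},\qquad \gamma=\Big|\frac\lambda q-\frac{1-\lambda}p\Big|=\frac{|1/p-1/q|}{p+q-2},\qquad c=\lambda^\lambda(1-\lambda)^{1-\lambda}.$$
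For a dual pair, $\lambda=1/(p^2-2p+2)$ and $\gamma=|\lambda-1/p|$, which is the exponent in the abstract. For $(1,\infty)$ and $(\infty,1)$ we use its limiting value $\gamma=0$.

**Theorem 1.** *Let $p,q\in[1,\infty]$ satisfy $1/p+1/q=1$, and let voters follow Model A.*

*(a) On every instance, $\limsup_T\bar F_T\le M^\gamma F^*$ almost surely, and*
$$\mathrm E\bar F_T\le M^\gamma\Big(F^*+\frac{R^2+3M\sum_{t\le T}r_t^2}{2\sum_{t\le T}r_t}\Big).$$
*If $p\in\{1,2,\infty\}$, then $x_t$ converges almost surely to a point of $\mathcal X^*$.*

*(b) For fixed $p\notin\{1,2,\infty\}$, we have $D(p,q,M)=(c+o(1))M^\gamma$ as $M\to\infty$.*

The loss grows slowly. For $p=4$ we have $\gamma=3/20$ and $c\approx0.72$, and in four dimensions the distortion is below $1.24$.

The upper bound comes from a reverse Hölder inequality, which shows that a best response satisfies a weakened subgradient inequality. The lower bound applies to the iterates themselves and does not require duality.

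**Theorem 2.** *Let $1<p,q<\infty$ with $p\ne q$, and let voters follow Model A. For every $\rho<c(M-1)^\gamma-1$, there is a standard instance on which*
$$\liminf_{t\to\infty}F(x_t)\ge\rho F^*$$
*almost surely, for every starting point and radius sequence.*

In this instance, the majority agrees on one group of issues and is evenly divided on another. Its members spend most of their movement on the second group, where their moves cancel. A minority of mass $O(M^{-\gamma})$ then decides the first group.

### 3.2 General Spatial Utilities

Call $(N,Q)$ *tie-free* if, for almost every $z$, the function $\langle\nabla N(z),\cdot\rangle$ has a unique maximizer on $K$. This holds whenever $K$ is strictly convex. Call a norm *symmetric* if it is invariant under permutations and sign changes of the coordinates.

**Definition 2.** We define the *response field* $s$, almost everywhere, in three settings.

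1. Under Model A with a tie-free pair, $s(z)=\nabla Q^*(\nabla N(z))$, the maximizer above.
2. Under Model B, $s(z)=\nabla N(z)/Q(\nabla N(z))$.
3. Under Model A with $Q=N$, moving straight toward the ideal point as far as possible is a best response. If voters always choose it, $s(z)=z/N(z)$.

Thus $s(x-x_v)$ is the move $d$ that voter $v$ makes at $x$ in the limit of small radius.

**Theorem 3.** *In each setting of Definition 2, ILV is optimal on all diffuse instances if and only if*
$$s=\tau\nabla N\quad\text{almost everywhere, for some constant }\tau>0.\tag{1}$$
*If (1) fails, some diffuse instance has a unique optimum $x^*$ with $\mathrm P(x_t\to x^*)=0$ for every starting point and radius sequence. This instance can be taken to be standard if no matrix $A$ satisfies $s=A\nabla N$ almost everywhere, and also if $N$ and $Q$ are both symmetric.*

For a symmetric cost norm, it follows that no tie-free neighborhood can succeed where the dual ball fails.

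**Corollary 1.** *Let $N$ be symmetric and let voters follow Model A. The following are equivalent.*

*(i) For some norm $Q$, not necessarily symmetric, $(N,Q)$ is tie-free and ILV is optimal on all standard instances.*

*(ii) This holds for $Q=N^*$.*

*(iii) For almost every $z$, the norm $N$ is differentiable at $\nabla N(z)$ and $\nabla N(\nabla N(z))=\nabla N(z)$.*

For $\mathcal L^p$ with $1<p<\infty$, condition (iii) reduces to $(p-1)^2=p-1$. This leads to the classification.

**Corollary 2.** *Let $N=\|\cdot\|_p$ and $M\ge2$. ILV with $\mathcal L^q$ balls is optimal on all standard instances exactly in the following cases.*

- *Under Model A: $p=q=2$, or $p\in\{1,\infty\}$ and $q\ne p$.*
- *Under Model B: $1/p+1/q=1$, or $p\in\{1,\infty\}$.*

*Under Model A with $p\notin\{1,2,\infty\}$, every neighborhood norm fails on some standard instance.*

The criterion also yields new positive cases.

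**Corollary 3.** *Suppose $\|\nabla N\|_2$ is constant almost everywhere. Under Model A, ILV is optimal on all diffuse instances, both with $Q=N^*$ and with Euclidean balls.*

One example is $N(z)=\sum_iw_i|z|_{(i)}$, where $w_1\ge\dots\ge w_M\ge0$, $w_1>0$, and $|z|_{(i)}$ is the $i$th largest absolute coordinate. Its gradient is almost everywhere a signed permutation of $w$. This family includes voters who care only about their $k$ largest disagreements.

### 3.3 A Correction for Every Norm

*Corrected ILV* asks the same question as Algorithm 1 but uses the update
$$x_t=[x_{t-1}-r_t\hat g_t]_{\mathcal X},\qquad \hat g_t=\frac{\nabla Q(d_t)}{N^*(\nabla Q(d_t))},$$
with $\hat g_t=0$ if $d_t=0$. For Euclidean balls, $\hat g_t=d_t/N^*(d_t)$, so only the length of the move changes.

**Theorem 4.** *Let $N$ be any norm, let $Q$ be differentiable away from the origin, and let voters follow Model A. On every instance, corrected ILV converges almost surely to a point of $\mathcal X^*$. With $L=\max_{N^*(g)\le1}\|g\|_2$ and $B=\max_{d\in K}N(d)$,*
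$$\mathrm E\bar F_T-F^*\le\frac{R^2+(L^2+2B)\sum_{t\le T}r_t^2}{2\sum_{t\le T}r_t}.$$

This covers all $p\in[1,\infty]$ with $1<q<\infty$, and hence every dual pair left open in [1]. If the number of voters $T$ is known, a suitable constant radius makes the right side $R\sqrt{(L^2+2B)/T}$.

## 4 Conclusion

The three pairs found by Garg et al. are the only dual pairs for which best responses always lead to the optimum. For the others, the worst-case loss grows as an explicit power of the dimension. A planner who knows the cost norm can remove this loss without asking voters for more information.

Some questions remain. When $\gamma>0$, our upper bound controls the average cost and the cost of the limit if one exists, but we do not prove that uncorrected ILV converges. For non-dual pairs, Theorem 2 is only a lower bound. We also assume sincere responses throughout, and a voter who anticipates the correction may have reason to misreport.

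## Appendix A: Proofs

Superscripts index the coordinates of points and vector fields. For $a>0$, the vector $z^{\langle a\rangle}$ has coordinates $\operatorname{sign}(z^i)|z^i|^a$.

### A.1 Known Results

We use the following textbook facts. See [15] for the convex analysis.

- A finite convex function is differentiable almost everywhere. It is differentiable exactly where its subdifferential is a singleton.
- The set $\partial N(z)$ consists of the maximizers of $\langle z,\cdot\rangle$ on the unit ball of $N^*$. For $z\ne0$, its elements have dual norm one.
- If $y$ minimizes a finite convex function $f$ on a closed convex set $S$, then some $g\in\partial f(y)$ satisfies $\langle g,y'-y\rangle\ge0$ for all $y'\in S$.
- Euclidean projection onto a closed convex set is nonexpansive.
- If $\xi_t$ are uniformly bounded martingale differences and $\sum r_t^2<\infty$, then $\sum r_t\xi_t$ converges almost surely.

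By the third fact, every Model A response $y=x-rd$ has the following property:
$$d\text{ maximizes }\langle g,\cdot\rangle\text{ on }K\text{ for some }g\in\partial N(y-x_v).\tag{2}$$

Let $N=\|\cdot\|_p$ and $Q=\|\cdot\|_q$ with $1<p,q<\infty$. For $z\ne0$, the gradient $\nabla N(z)$ is a positive multiple of $z^{\langle p-1\rangle}$. The equality case of Hölder's inequality then gives
$$s(z)=\frac{z^{\langle a\rangle}}{\big(\sum_i|z^i|^b\big)^{1/q}},\qquad a=\frac{p-1}{q-1},\quad b=aq.\tag{3}$$
Note that $\lambda=1/(1+a)$ and $a\lambda=1-\lambda$.

### A.2 Mapping ILV to Stochastic Approximation

We use two lemmas, proved in Section A.8. The first handles approximate subgradients.

**Lemma 1.** *Suppose that an adapted process satisfies $x_t=[x_{t-1}-r_tg_t]_{\mathcal X}$, $\|g_t\|_2\le L$, and, for constants $\kappa\ge1$ and $B\ge0$,*
$$\langle g_t,x_{t-1}-u\rangle\ge\frac{f_{v_t}(x_{t-1})}\kappa-f_{v_t}(u)-Br_t\qquad\text{for all }u\in\mathcal X.$$
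*Then $\limsup_T\bar F_T\le\kappa F^*$ almost surely, and*
$$\mathrm E\bar F_T\le\kappa\Big(F^*+\frac{R^2+(L^2+2B)\sum_{t\le T}r_t^2}{2\sum_{t\le T}r_t}\Big).$$
*If $\kappa=1$, then $x_t$ converges almost surely to a point of $\mathcal X^*$.*

The second locates accumulation points using the mean response $\Phi(x)=\mathrm E\,s(x-x_v)$.

**Lemma 2.** *Run ILV on a diffuse instance in a setting of Definition 2. Let $C\subseteq\mathcal X$ be nonempty, closed and convex. The following implication holds almost surely: if every accumulation point $x\notin C$ of $(x_t)$ satisfies*
$$\langle x-[x]_C,\Phi(x)\rangle>0,$$
*then $\operatorname{dist}(x_t,C)\to0$.*

### A.3 Proof of Theorem 1

For a dual pair with $1<p<\infty$, define
$$\kappa=\max_w\Big(\sum_iw_i^{p\lambda}\Big)^{1/p}\Big(\sum_iw_i^{q(1-\lambda)}\Big)^{1/q},\tag{4}$$
where $w$ ranges over probability vectors of length $M$. For $p\in\{1,\infty\}$, set $\kappa=1$.

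**Lemma 3.** *We have $1\le\kappa\le M^\gamma$. For fixed $p\notin\{1,2,\infty\}$, we also have $\kappa\le(c+o(1))M^\gamma$.*

*Proof of Theorem 1.* Let $y=x-rd$ be a best response, and put $z=y-x_v$. We claim that
$$\langle d,z\rangle\ge\|z\|_p/\kappa.\tag{5}$$
This is trivial if $z=0$. Otherwise take $g\ne0$ as in (2).

- If $p=1$, then $d^i=g^i=\operatorname{sign}(z^i)$ whenever $z^i\ne0$. Hence $\langle d,z\rangle=\|z\|_1$.
- If $p=\infty$, then $g$ is supported on coordinates where $|z^i|=\|z\|_\infty$, and its nonzero entries have the signs of $z$. The same then holds for $d$, and $\|d\|_1=1$. Hence $\langle d,z\rangle=\|z\|_\infty$.
- If $1<p<\infty$, then $d=s(z)$. Put $S=\sum_i|z^i|^{1+a}$ and $w_i=|z^i|^{1+a}/S$. By (3),
$$\frac{\|z\|_p}{\langle d,z\rangle}=\frac{\|z\|_p\,\|z^{\langle a\rangle}\|_q}{S}.$$
Since $|z^i|=(Sw_i)^\lambda$ and $|z^i|^a=(Sw_i)^{1-\lambda}$, this ratio is the expression maximized in (4).

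This proves (5). For $u\in\mathcal X$, Hölder's inequality and $\|d\|_q\le1$ now give
$$\begin{aligned}\langle d,x-u\rangle&=r\|d\|_2^2+\langle d,y-x_v\rangle+\langle d,x_v-u\rangle\\&\ge\frac{f_v(y)}\kappa-f_v(u)\ \ge\ \frac{f_v(x)}\kappa-f_v(u)-r\|d\|_p.\end{aligned}$$
Both $\|d\|_p$ and $\|d\|_2^2$ are at most $M$, so Lemma 1 applies with $L^2=B=M$. Together with Lemma 3, it gives part (a) and the upper bound in part (b).

For the lower bound, note that $\liminf_T\bar F_T\ge\liminf_tF(x_t)$ and that $F^*>0$ on standard instances. Theorem 2 therefore gives $D(p,q,M)\ge c(M-1)^\gamma-1$. ∎

### A.4 Proof of Theorem 2

We may assume $\rho>0$, so that $c(M-1)^\gamma>1$.

**Parameters.** Partition the coordinates into sets $I$ and $J$ of sizes $k$ and $n$. Take $(k,n)=(1,M-1)$ if $p>q$, and $(k,n)=(M-1,1)$ if $p<q$. The number $\lambda/q-(1-\lambda)/p$ has the sign of $q-p$, so in both cases
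$$(n/k)^{\lambda/q-(1-\lambda)/p}=(M-1)^{-\gamma}.\tag{6}$$
Choose $\zeta\in(0,1/2)$ so small that
$$\theta=\frac1{(1-\zeta)\,c\,(M-1)^\gamma}$$
satisfies $\theta<1$ and $(1-\zeta)/\theta-1>\rho$. Put
$$\varepsilon=\lambda\theta,\qquad\sigma=(1-\lambda)\,\theta\,(n/k)^{1/p}.$$
By (6),
$$\Big(\varepsilon\,\sigma^a(1-\zeta)^a(k/n)^{1/q}\Big)^\lambda=c\,\theta\,(1-\zeta)^{1-\lambda}(M-1)^\gamma=(1-\zeta)^{-\lambda}>1.$$
By continuity, we can therefore choose $0<\delta<\min\{\sigma,\zeta/2\}$ with
$$\varepsilon\,\frac{(1-\zeta-\delta/\zeta)^a}{\big(n+k(\delta/\zeta)^b\big)^{1/q}}>\frac1{k^{1/q}(\sigma-\delta)^a}\qquad\text{and}\qquad\frac{1-\zeta}{\theta+\delta}-1>\rho.\tag{7}$$

**The instance.** Let $\mathcal X=[-\sigma,\sigma]^I\times[0,1]^J$. There are two groups of voters. Within each group, the coordinates of the ideal point are independent and uniform on the following sets.

| Group | Mass | Coordinates in $I$ | Coordinates in $J$ |
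|---|---|---|---|
| Majority | $1-\varepsilon$ | $\pm[\sigma-\delta,\sigma]$ | $[0,\delta]$ |
| Minority | $\varepsilon$ | $[-\delta,\delta]$ | $[1-\delta,1]$ |

This instance is standard. The pair of norms is tie-free, with response field (3).

**Step 1: the coordinates in $I$ tend to zero.** Fix $x\in\mathcal X$ and $i\in I$, and put $z=x-x_v$. Condition on the voter's group and on all coordinates of $x_v$ except $\xi=x_v^i$. Almost surely $S=\sum_{l\ne i}|z^l|^b$ is positive, and $s^i(z)=\psi(x^i-\xi)$, where
$$\psi(u)=\operatorname{sign}(u)\Big(\frac{|u|^b}{|u|^b+S}\Big)^{1/q}.$$
The function $\psi$ is odd and strictly increasing, and $\xi$ has a symmetric conditional law. So the conditional mean of $s^i(z)$ is
$$\tfrac12\,\mathrm E_\xi\big[\psi(\xi+x^i)-\psi(\xi-x^i)\big],$$
which has the sign of $x^i$. Thus $x^i\Phi^i(x)>0$ whenever $x^i\ne0$. Lemma 2 with $C=\{x\in\mathcal X:x^I=0\}$ gives $x_t^I\to0$ almost surely.

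**Step 2: the minority decides the coordinates in $J$.** Let $P(\omega)$ be the statement that, almost surely, every accumulation point satisfies $x^l\ge1-\omega$ for all $l\in J$. Clearly $P(1)$ holds. We show that $P(\omega)$ implies $P((1-\zeta)\omega)$ when $\zeta\le\omega\le1$.

Fix $j\in J$ and let $C=\{x\in\mathcal X:x^j\ge1-(1-\zeta)\omega\}$. Consider a point $x\in\mathcal X\setminus C$ with $x^I=0$ and $x^l\ge1-\omega$ for all $l\in J$. Put $z=x-x_v$.

For a majority voter, $|z^j|\le1$ and $|z^i|\ge\sigma-\delta$ for all $i\in I$. Hence
$$s^j(z)\le\frac1{k^{1/q}(\sigma-\delta)^a}.$$
For a minority voter,
$$-z^j\ge(1-\zeta)\omega-\delta\ge\omega(1-\zeta-\delta/\zeta)>0.$$
She also has $|z^l|\le\omega$ for $l\in J$, and $|z^i|\le\delta\le\omega\delta/\zeta$ for $i\in I$. Hence
$$s^j(z)\le-\frac{(1-\zeta-\delta/\zeta)^a}{\big(n+k(\delta/\zeta)^b\big)^{1/q}}.$$
The first inequality in (7) now gives $\Phi^j(x)<0$. Since $x-[x]_C$ is a negative multiple of the $j$th basis vector, $\langle x-[x]_C,\Phi(x)\rangle>0$.

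By Step 1 and $P(\omega)$, almost surely every accumulation point outside $C$ is of the kind just considered. Lemma 2 gives $\operatorname{dist}(x_t,C)\to0$. Applying this to each $j\in J$ proves $P((1-\zeta)\omega)$. Finitely many repetitions give $P(\zeta)$.

**Step 3: the cost.** Splitting $x_v$ into its two blocks gives
$$F^*\le F(0)\le\sigma k^{1/p}+(\delta+\varepsilon)n^{1/p}=(\theta+\delta)\,n^{1/p}.$$
By $P(\zeta)$, almost surely every accumulation point $x$ has $\|x\|_p\ge(1-\zeta)n^{1/p}$. By the triangle inequality and (7),
$$F(x)\ge\|x\|_p-F(0)\ge\Big(\frac{1-\zeta}{\theta+\delta}-1\Big)F(0)\ge\rho F^*.$$
The theorem follows because $F$ is continuous and $\mathcal X$ is compact. ∎

### A.5 Proof of Theorem 3

Write $g=\nabla N$. In all three settings, $g$ and $s$ are bounded, odd and positively homogeneous of degree zero. They also satisfy $\langle g,s\rangle>0$ almost everywhere.

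**Sufficiency.** Assume (1). Then $\Phi(x)/\tau=\mathrm E\,g(x-x_v)$ is a subgradient of $F$ at $x$. For $C=\mathcal X^*$ and $x\in\mathcal X\setminus C$,
$$\langle x-[x]_C,\Phi(x)\rangle\ge\tau\,(F(x)-F^*)>0.$$
Lemma 2 shows that ILV is optimal.

**Necessity.** Assume that (1) fails. Let $\mu$ be the uniform distribution on the closed Euclidean unit ball $U$. We will give $-x_v$ a bounded positive density $w$ with respect to $\mu$. Then
$$\int gw\,d\mu\in\partial F(0),\qquad\Phi(0)=\int sw\,d\mu.$$
By oddness, $\int g\,d\mu=\int s\,d\mu=0$.

*Case 1: no matrix $A$ satisfies $s=Ag$ almost everywhere.* By homogeneity, some coordinate $s^i$ lies outside the span of $g^1,\dots,g^M$ in $L^2(\mu)$. Let $\phi\ne0$ be $s^i$ minus its orthogonal projection onto that span. This function is bounded and odd. Take $w=1+\varepsilon\phi$ for a small $\varepsilon>0$. Then
$$\int gw\,d\mu=0,\qquad\Phi^i(0)=\varepsilon\int\phi^2\,d\mu>0.$$
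Let $\mathcal X=U$, and let $u$ be the negative of the $i$th basis vector. This instance is standard.

*Case 2: $s=Ag$ almost everywhere.* Since (1) fails and $\langle g,s\rangle>0$, the matrix $A$ is not a multiple of the identity. So some $m\ne0$ is not an eigenvector of $A$.

The matrix $\Sigma=\int gg^{\top}d\mu$ is positive definite, since otherwise $N$ would be constant along some direction. Scale $m$ down until $w=1+\langle\Sigma^{-1}m,g\rangle$ is positive. Then
$$\int gw\,d\mu=m,\qquad\Phi(0)=Am.$$
Let $\mathcal X=\{x\in U:\langle m,x\rangle\ge0\}$. Choose $u\in U$ orthogonal to $m$ with $\langle Am,u\rangle<0$.

In both cases $0\in\mathcal X^*$, $u\in\mathcal X$ and $\langle\Phi(0),u\rangle<0$.

The optimum is unique. Indeed, suppose that $x'\ne0$ is also optimal. The continuous function
$$y\mapsto N(y)+N(x'-y)-2N(x'/2-y)$$
is nonnegative, and it is positive at the interior point $x'/2$ of $U$. Its expectation at $y=x_v$ is therefore positive. This gives $F(x'/2)<F^*$, a contradiction.

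Apply Lemma 2 with $C=\{u\}$. Its hypothesis holds on the event $x_t\to0$, so almost surely on that event $x_t\to u\ne0$. The event therefore has probability zero.

**Symmetric norms.** Let $\Gamma$ be the group of signed permutation matrices. For any matrix $A$,
$$\frac1{|\Gamma|}\sum_{P\in\Gamma}P^{\top}AP=\frac{\operatorname{tr}A}M\,\mathrm{Id}.\tag{8}$$
If $N$ and $Q$ are symmetric, then $g(Pz)=Pg(z)$ and $s(Pz)=Ps(z)$. So $s=Ag$ implies $s=P^{\top}APg$ for all $P\in\Gamma$. Averaging and using $\langle g,s\rangle>0$ gives (1). Hence only Case 1 can occur when (1) fails. ∎

### A.6 Proofs of the Corollaries

Let $W$ be the unit ball of $N^*$. The maximizers of $\langle g,\cdot\rangle$ on $W$ form the set $\partial N(g)$.

*Proof of Corollary 1.* Condition (iii) says that $(N,N^*)$ is tie-free with $s=\nabla N$. So (iii) implies (ii) by Theorem 3. Clearly (ii) implies (i).

Assume (i). By Theorem 3, $s=A\nabla N$ almost everywhere for some matrix $A$. Choose a $\Gamma$-invariant set $Z$ of full measure on which $N$ is differentiable and $A\nabla N(z)$ is the unique maximizer of $\langle\nabla N(z),\cdot\rangle$ on $K$.

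The set $G=\nabla N(Z)$ is $\Gamma$-invariant. Its support function agrees with $N$ on the dense set $Z$, so its closed convex hull is $W$. Since $AG\subseteq K$, we get $AW\subseteq K$. For $g\in G$, $g'\in W$ and $P\in\Gamma$, it follows that
$$\langle Pg,APg'\rangle\le\langle Pg,APg\rangle.$$
The right side is positive, and equality requires $AP(g'-g)=0$.

Average over $P$ using (8), and put $\tau=\operatorname{tr}A/M$. We obtain $\tau>0$ and $\langle g,g'\rangle\le\langle g,g\rangle$. Equality requires $P^{\top}AP(g'-g)=0$ for every $P$, and hence $g'=g$. Thus $\partial N(g)=\{g\}$, which is (iii). ∎

*Proof of Corollary 2.* Consider Model A with $1<p<\infty$. Every pair $(N,Q)$ is then tie-free. Indeed, $Q^*$ is differentiable outside a cone of measure zero, and $z\mapsto z^{\langle p-1\rangle}$ is a diffeomorphism of each open orthant.

The vector $\nabla N(\nabla N(z))$ is a positive multiple of $z^{\langle(p-1)^2\rangle}$. Since $M\ge2$, condition (iii) of Corollary 1 forces $(p-1)^2=p-1$. So every $Q$ fails when $p\ne2$. When $p=2$, condition (1) and $Q(s)=1$ force $Q$ to be a multiple of the Euclidean norm. Conversely, (1) holds for $q=2$.

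If $p=1$ and $q>1$, the gradient is almost everywhere a sign vector, and the unique maximizer is $s=M^{-1/q}\nabla N$. If $p=\infty$ and $q<\infty$, the gradient is almost everywhere a signed basis vector, and the unique maximizer is $s=\nabla N$. Both cases satisfy (1).

If $p=q\in\{1,\infty\}$, let voters break ties as in the third setting of Definition 2. The field $z/N(z)$ violates (1), because $\nabla N$ takes only finitely many values.

Under Model B, condition (1) says that $\|\nabla N\|_q$ is constant almost everywhere. This holds for every $q$ if $p\in\{1,\infty\}$. Otherwise $\nabla N$ maps $\mathbb R^M\setminus\{0\}$ continuously onto the unit sphere of $N^*$. The condition then says that $\|\cdot\|_q$ is a multiple of $N^*$, which means $1/p+1/q=1$.

All $\mathcal L^p$ and $\mathcal L^q$ norms are symmetric, so Theorem 3 supplies a standard counterexample whenever (1) fails. ∎

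*Proof of Corollary 3.* Suppose $\|\nabla N\|_2=\ell$ almost everywhere. With Euclidean balls, $s=\nabla N/\ell$. Moreover, $N$ is $\ell$-Lipschitz, so $W$ lies in the Euclidean ball of radius $\ell$. A gradient $g$ of length $\ell$ is therefore the unique maximizer of $\langle g,\cdot\rangle$ on $W$. Thus $(N,N^*)$ is tie-free with $s=\nabla N$. Theorem 3 applies in both cases. ∎

### A.7 Proof of Theorem 4

Let $y=x-rd$ be a best response, and let $\hat g$ be the corrected direction. We claim that $\hat g\in\partial f_v(y)$.

If $y=x_v$, this holds because $N^*(\hat g)\le1$. Otherwise, the vector $g$ in (2) has $N^*(g)=1$. Since $d$ maximizes $\langle g,\cdot\rangle$ on $K$, we have $Q(d)=1$ and
$$g/Q^*(g)\in\partial Q(d)=\{\nabla Q(d)\}.$$
Normalizing by $N^*$ gives $\hat g=g$, which proves the claim.

We also have $\langle\hat g,d\rangle\ge0$. So for every $u\in\mathcal X$,
$$\langle\hat g,x-u\rangle\ge\langle\hat g,y-u\rangle\ge f_v(y)-f_v(u)\ge f_v(x)-f_v(u)-Br.$$
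Lemma 1 with $\kappa=1$ completes the proof. ∎

### A.8 Proofs of Lemmas

*Proof of Lemma 1.* Fix $u\in\mathcal X^*$ and put $V_t=\|x_t-u\|_2^2$. The variables
$$\xi_t=\frac{F(x_{t-1})-f_{v_t}(x_{t-1})}\kappa-\big(F^*-f_{v_t}(u)\big)$$
are uniformly bounded martingale differences. Since projection is nonexpansive,
$$V_t\le V_{t-1}-2r_t\Big(\frac{F(x_{t-1})}\kappa-F^*\Big)+\eta_t,\qquad\eta_t=2r_t\xi_t+(L^2+2B)r_t^2.$$
Summing gives
$$\frac{\bar F_T}\kappa-F^*\le\frac{R^2+\sum_{t\le T}\eta_t}{2\sum_{t\le T}r_t}.$$
Taking expectations gives the finite-time bound. The series $\sum\eta_t$ converges almost surely, which gives the asymptotic bound.

Now let $\kappa=1$. The sequence $V_t-\sum_{l\le t}\eta_l$ is nonincreasing and almost surely bounded below, so $V_t$ converges almost surely. This holds simultaneously for all $u$ in a countable dense subset of $\mathcal X^*$. By the triangle inequality, it then holds for all $u\in\mathcal X^*$.

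The asymptotic bound gives $\liminf_tF(x_t)=F^*$, so some accumulation point $u$ lies in $\mathcal X^*$. For this $u$, the convergent sequence $\|x_t-u\|_2$ has limit zero. ∎

*Proof of Lemma 2.* **Part A: the conditional drift approaches $\Phi$.** Set $s=0$ where it is undefined. Let $\Delta_r(z)$ be the largest value of $\|d-s(z)\|_2$ over the moves $d$ allowed at radius $r$ when $x-x_v=z$. These functions are uniformly bounded. They are measurable, since in the first setting the sets of best responses are compact and have a closed graph, and in the other two the move is explicit.

We claim that $\Delta_r(z)\to0$ as $r\to0$, for almost every $z$. This is immediate in the second and third settings. In the first, fix $z$ at which $\nabla N(z)$ exists and the maximizer $s(z)$ is unique. A best response $d_r$ satisfies
$$N(z-rd_r)\le N(z-rs(z)).$$
Expanding both sides to first order gives $\langle\nabla N(z),d_r\rangle\ge\langle\nabla N(z),s(z)\rangle-o(1)$. Every accumulation point of $d_r$ as $r\to0$ is therefore a maximizer, and so equals $s(z)$. This proves the claim.

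Let $h$ be the density of the ideal points, and let $Y$ be a ball containing all differences $x-x_v$ with $x\in\mathcal X$. Let $m_t$ be the conditional mean of $d_t$ given the history before round $t$. By dominated convergence,
$$\|m_t-\Phi(x_{t-1})\|_2\le\|h\|_\infty\int_Y\Delta_{r_t}(z)\,dz\longrightarrow0.$$
The function $\Phi$ is continuous, as the convolution of a bounded function with an integrable one.

**Part B: the trajectory approaches $C$.** Put $e_t=x_t-[x_t]_C$, $V_t=\|e_t\|_2^2$ and $L=\max_{d\in K}\|d\|_2$. Since $[x_{t-1}]_C\in\mathcal X$,
$$V_t\le\|e_{t-1}-r_td_t\|_2^2\le V_{t-1}-2r_t\langle e_{t-1},m_t\rangle+\eta_t,\tag{9}$$
where $\eta_t=2r_t\langle e_{t-1},m_t-d_t\rangle+L^2r_t^2$. The series $\sum\eta_t$ converges almost surely.

Fix a trajectory on which this series converges, Part A holds, and the hypothesis on accumulation points holds. Fix $\epsilon>0$. There is $\nu>0$ such that, for all large $t$,
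$$\|e_{t-1}\|_2\ge\epsilon\quad\Longrightarrow\quad\langle e_{t-1},m_t\rangle\ge\nu.$$
Otherwise, compactness and Part A would produce an accumulation point violating the hypothesis.

Choose $t_0$ beyond which this implication holds, $Lr_t\le\epsilon$, and every sum of consecutive terms $\eta_t$ is at most $\epsilon^2$. By (9) and $\sum r_t=\infty$, some $t_1\ge t_0$ has $\|e_{t_1}\|_2<\epsilon$.

Suppose that $t>t_1$ and $\|e_t\|_2\ge\epsilon$. Let $l<t$ be the last time with $\|e_l\|_2<\epsilon$. Then $\|e_{l+1}\|_2\le2\epsilon$, and summing (9) from $l+2$ to $t$ gives $V_t\le5\epsilon^2$. Since $\epsilon$ was arbitrary, $V_t\to0$. ∎

*Proof of Lemma 3.* There is nothing to prove for $p\in\{1,\infty\}$. Otherwise, taking $w$ to be a basis vector shows that $\kappa\ge1$.

Exchanging $(p,\lambda)$ with $(q,1-\lambda)$ preserves $\kappa$, $\gamma$ and $c$, so we may assume $\lambda\le1/p$. Then
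$$\alpha=p\lambda\le1\le\beta=q(1-\lambda),\qquad\gamma=(1-\alpha)/p.$$
For a probability vector, $\sum_iw_i^\alpha\le M^{1-\alpha}$ and $\sum_iw_i^\beta\le1$. Hence $\kappa\le M^\gamma$.

If $p\ne2$, then $\alpha<1<\beta$. Let $u$ be the total mass of the coordinates with $w_i\le M^{-1/2}$. There are at most $M^{1/2}$ other coordinates. Treating the two groups separately gives
$$\sum_iw_i^\alpha\le M^{1-\alpha}u^\alpha+M^{(1-\alpha)/2},\qquad\sum_iw_i^\beta\le M^{-(\beta-1)/2}+(1-u)^\beta.$$
The maps $x\mapsto x^{1/p}$ and $x\mapsto x^{1/q}$ are subadditive. So the expression in (4) is at most
$$M^\gamma\big(u^\lambda+M^{-\gamma/2}\big)\big((1-u)^{1-\lambda}+M^{-(\beta-1)/(2q)}\big).$$
The maximum of $u^\lambda(1-u)^{1-\lambda}$ on $[0,1]$ is $c$. The bound is therefore at most $(c+o(1))M^\gamma$, uniformly in $w$. ∎
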